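# A minimax framework for monotone response bias in the best–worst method and other reference-based designs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-criteria decision-making; Best–worst method (BWM); Anchoring bias; Reference criteria; Minimax error; Diophantine approximation

## Abstract

The best–worst method (BWM) compares every criterion with two opposite references, and this structure is credited with reducing judgment bias. This study determines how much bias a given set of references can remove. Each judgment is modeled as one common, unknown, increasing function of the true log-ratio, perturbed by an error of at most $\xi$. The log-weights are rescaled to $[0,1]$, their gaps are at most $h$, and $\varepsilon=h+4\xi\le 1/2$. The lower bounds assume that the number $n$ of criteria is at least a constant multiple of $1/h$. First, for reciprocal and error-free judgments, the minimax error of the BWM is exactly $1/4$, however small $h$ is. Second, for every placement of $k$ references, we determine the minimax error up to factors depending only on $k$. It is the mesh of the coarsest grid that nearly passes through the references, and a linear program attains it. Third, the best placement has error of order $\varepsilon^{1-1/k}$, whereas the best placement containing both extreme criteria has error of order $\varepsilon^{1-1/(k-1)}$. Thus two suitably close references reduce the error to order $\sqrt\varepsilon$, while two opposite ones leave a constant error. Finally, fewer than $3n$ adaptive questions added to the BWM give a closed-form estimate with error at most $h+10\xi$, which is the minimax order of the complete comparison matrix.

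## 1. Introduction

Criteria weights in multi-criteria decision-making are commonly elicited by asking a decision-maker (DM) for ratios. The analytic hierarchy process (AHP) [1] asks about all pairs, and SMART [2] compares each criterion with one reference. The best–worst method (BWM) [3] uses two references, the most important criterion and the least important one. A central argument for this choice is that the biases caused by two opposite references offset each other. Experiments on anchoring bias [4] and equalizing bias [5] lend support to the argument.

Theoretical studies of the BWM concern either the derivation of weights or the choice of comparisons. The first group includes the linear model [6], the multiplicative model [7] and consistency thresholds [8]. Wu et al. [9] developed analytical solutions of the nonlinear model, and their first proposal for further work was to examine analytically how the BWM remedies cognitive biases. In the second group, Aguilar and Kreinovich [10] gave an accuracy argument for extreme references, and other comparison patterns are examined in [11,12]. To our knowledge, none of these studies determines how much of an unknown systematic distortion can be removed.

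Measurement theory provides a model for such distortions. In the separable representations of Narens [13] and Luce [14], a stated ratio is an unknown monotone transform of the underlying ratio. Bernasconi et al. [15] applied this model to the AHP. Only the order of the answers is then informative, as in ordinal embedding. For that problem, consistency and convergence rates are known when all triples or quadruples of items are compared, or when the reference items become dense [16–18]. These results do not cover methods with a few references. Three questions therefore arise.

- Which part of a bias do the two BWM vectors remove, and could another weighting model remove more?
- How does the remaining error depend on the number and the positions of the references?
- Can a linear number of questions remove bias as well as the complete matrix?

We answer them in the model of Section 2.2. All judgments share one unknown increasing response function, errors are bounded by $\xi$, and the rescaled log-weights have gaps of at most $h$. Put $\varepsilon=h+4\xi\le1/2$. The lower bounds require $n$ to be at least a constant multiple of $1/h$, as specified in each theorem. The contributions are as follows.

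- For reciprocal, error-free judgments, the BWM vectors reveal the symmetric part of the bias and conceal the antisymmetric part. Their minimax error is exactly $1/4$ (Theorem 1).
- Our main result gives the minimax error of every design with $k$ references, up to factors depending only on $k$, through one arithmetic index of the reference positions (Theorem 2). The optimal order is $\varepsilon^{1-1/k}$. Using both the best and the worst criterion costs exactly one reference in this exponent (Theorem 3).
- A closed-form estimate based on the BWM vectors and fewer than $3n$ follow-up questions is within a factor of 18 of the minimax error of the complete matrix (Theorem 4).

Several underlying ideas are classical. Repeating a fixed difference to build a scale is the standard-sequence technique [19], which the tradeoff method [20] also uses. The role of incommensurable shifts in exact identification appears in additive measurement [21] and in econometrics [22]. Our last estimate is a form of bisection, as in [16,18,23]. The new elements are the matching finite-sample bounds for arbitrary references and their consequences for design.

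Section 2 recalls the BWM and states the model. Section 3 contains the results and proofs. Section 4 presents examples and a comparison with earlier work, and Section 5 concludes.

## 2. Best–worst method and biased judgments

### 2.1. Best–worst method

Let $c_1,\dots,c_n$ be the criteria, with best criterion $c_B$ and worst criterion $c_W$. The DM states the preference $a_{Bj}$ of $c_B$ over $c_j$ and the preference $a_{jW}$ of $c_j$ over $c_W$. The nonlinear BWM [3] chooses normalized weights that minimize

$$\max_j\max\left\{\left|\frac{w_B}{w_j}-a_{Bj}\right|,\left|\frac{w_j}{w_W}-a_{jW}\right|\right\}.$$

The comparisons are *fully consistent* if $a_{Bj}a_{jW}=a_{BW}$ for all $j$. In that case the models in [3,6,7,9] all return weights proportional to $a_{jW}$.

### 2.2. A model of biased judgments

Let $w$ be the DM's true weight vector and let $L=\log(w_B/w_W)>0$. The *position* of $c_j$ is

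$$x_j=\frac{\log(w_j/w_W)}{L}\in[0,1],$$

so that $x_W=0$ and $x_B=1$. For $h>0$, let $\mathcal X(h)$ be the set of position vectors in which neighboring positions differ by at most $h$. Ties are allowed. For $x\in\mathcal X(h)$,

$$\text{every interval }(z,z+h]\text{ with }0\le z<1\text{ contains a position.}\tag{1}$$

**Definition 1.** A *response function* is a continuous, strictly increasing map $F:\mathbb R\to(0,\infty)$ with $F(0)=1$. It is *reciprocal* if $F(-t)=1/F(t)$. The judgment of $c_j$ against the reference $c_r$ is

$$b_{jr}=F(x_j-x_r+e_{jr}),\qquad |e_{jr}|\le\xi,\quad e_{rr}=0.\tag{2}$$

An unbiased DM has $F(t)=\exp(Lt)$. Other functions describe insufficient adjustment from the reference, different behavior in upward and downward adjustment, or a personal reading of the scale. Rounding is included in $e_{jr}$. Some link between the references is needed: if each had its own unrelated function, the judgments would reveal only the ranking.

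Since $F$ is unknown, the judgments carry no information about $L$. We therefore estimate $x$. If one trusted ratio supplies $L$, an error of at most $\Delta$ in every position gives every normalized weight within a factor $\exp(2L\Delta)$.

A *reference design* is a set $R$ of $k$ criteria, with data $b_{jr}$ for all $j$ and all $r\in R$. The BWM has $R=\{B,W\}$, $b_{jW}=a_{jW}$ and $b_{jB}=1/a_{Bj}$. All our lower bounds use reciprocal data, so they also apply when each pair is asked only once.

**Definition 2.** The *minimax error* of a design is

$$\mathcal E=\inf_{\hat x}\ \sup_{x,F,e}\ \max_j|\hat x_j-x_j|.$$

Here $\hat x$ ranges over all functions of the data, $x\in\mathcal X(h)$, and $F,e$ are as in Definition 1. For a reference design, the positions of the references are fixed in the supremum, so the estimator may know them.

Throughout, $\varepsilon=h+4\xi\le1/2$, and $\|t\|$ denotes the distance from $t$ to the nearest integer.

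## 3. A minimax framework for bias removal

### 3.1. The bias removed by the best and worst references

We first describe the cancellation that two opposite references do provide. Let $F$ be reciprocal and $f=\log F$. On $[0,1]$ there is a unique decomposition

$$f(t)=f(1)t+S(t)+A(t),\qquad S(1-t)=S(t),\quad A(1-t)=-A(t).$$

**Proposition 1.** *If $F$ is reciprocal and $\xi=0$, then*

$$\frac{a_{Bj}a_{jW}}{a_{BW}}=\exp\big(2S(x_j)\big),\qquad \sqrt{a_{jW}\cdot\frac{a_{BW}}{a_{Bj}}}=\exp\big(f(1)x_j+A(x_j)\big).$$

**Proof.** Substitute $\log a_{jW}=f(x_j)$, $\log a_{Bj}=f(1-x_j)$ and $\log a_{BW}=f(1)$. □

The consistency check thus detects $S$, and the geometric mean of the two estimates of $w_j/w_W$ cancels it. The part $A$ passes through both. No other treatment of the data can repair this.

**Theorem 1.** *Let $\xi=0$ and $n\ge 2/h+5$, and suppose $F$ is known to be reciprocal. Then the minimax error of the BWM design is exactly $1/4$. The lower bound holds even on fully consistent data.*

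**Proof.** We have $a_{jW}\ge a_{Bj}$ if and only if $x_j\ge1/2$. Reporting $3/4$ in this case and $1/4$ otherwise gives error at most $1/4$.

For the lower bound, let $J=4\lceil 1/(2h)\rceil$, so that $J+1\le n$. Let $x$ consist of $0,1/J,\dots,1$, with any surplus criteria at $0$. Let $T$ be the odd, 1-periodic function equal to $\min\{t,1/2-t\}$ on $[0,1/2]$. For $0<\theta<1$, put $\psi_\pm(t)=t\pm\theta T(t)$ and $y_j^\pm=\psi_\pm(x_j)$.

The slopes of $\psi_\pm$ lie in $(0,2)$ and $1/J\le h/2$, so $y^\pm\in\mathcal X(h)$. The response functions $F_\pm=\exp\circ\,\psi_\pm^{-1}$ are reciprocal. Since $\psi_\pm(t-1)=\psi_\pm(t)-1$, both pairs $(y^\pm,F_\pm)$ produce the fully consistent data $a_{jW}=\exp(x_j)$ and $a_{Bj}=\exp(1-x_j)$. At $x_j=1/4$ we have $y_j^+-y_j^-=\theta/2$. Every estimator therefore errs by at least $\theta/4$ on one of the two vectors. Let $\theta\to1$. □

### 3.2. The minimax error of an arbitrary reference design

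The preceding proof hides a periodic distortion whose period is the distance between the references. For a general design, let $c_u$ and $c_v$ be the lowest and the highest reference. Put $t_r=x_r-x_u$ for $r\in R$, and let $\ell=t_v$.

**Definition 3.** The *grid index* of the design is

$$Q=\min_{q\in\mathbb R,\ q\ge1}\ \max\left\{q,\ \frac1\varepsilon\max_{r\in R}\|qt_r\|\right\}.\tag{3}$$

Informally, $1/Q$ is the mesh of the coarsest grid that nearly passes through all references. Taking $q=1$ shows that

$$1\le Q\le\frac1{2\varepsilon},\qquad Q\le\max\{1,\ell/\varepsilon\}.\tag{4}$$

To estimate $x$, we apply the min–max principle of the BWM to the order of the judgments:

$$\min\ \zeta\qquad s.t.\ \begin{cases}(y_j-y_r)-(y_i-y_s)\ge-2\zeta\quad\text{whenever } b_{jr}>b_{is}\ \ (r,s\in R),\\ y_W=0,\quad y_B=1,\quad y\in[0,1]^n,\quad \zeta\ge0.\end{cases}\tag{5}$$

Linear programs built on ordered differences are familiar from MACBETH [24]. Model (5) requires no knowledge of $F$, $h$, $\xi$ or the reference positions.

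Let $y$ be an optimal solution. Since $(x,\xi)$ is feasible, the optimal $\zeta$ is at most $\xi$. Call $(t,\hat t)=(x_r-x_s,\ y_r-y_s)$, with $r,s\in R$, a *reference difference*. If $x_j-x_i>t+2\xi$, then $b_{jr}>b_{is}$ by (2). Hence

$$x_j-x_i>t+2\xi\quad\Longrightarrow\quad y_j-y_i\ge\hat t-2\xi.\tag{6}$$

Put $\sigma=h+2\xi$. If $0\le x_i+t+2\xi<1$, then (1) and (6) give a criterion $c_j$ with

$$x_i+t+2\xi<x_j\le x_i+t+\sigma,\qquad y_j\ge y_i+\hat t-2\xi.\tag{7}$$

We call this a *step by $t$ from $c_i$*. The next proposition encodes $y$ in a function on the real line, where such steps are always available.

**Proposition 2.** *Let $\varepsilon\le\ell/4$ and $\lambda=y_v-y_u$. Then $\lambda>0$. The function*

$$\Phi(p)=\max\{y_i+m\lambda:\ 1\le i\le n,\ m\in\mathbb Z,\ x_i+m\ell\le p\}$$

*is nondecreasing, satisfies $\Phi(p+\ell)=\Phi(p)+\lambda$, and has the following properties.*

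*(1) $\Phi(x_j-4\varepsilon/\ell)-4\varepsilon/\ell\le y_j\le\Phi(x_j)$ for all $j$.*

*(2) $\Phi(p+t+2\varepsilon)\ge\Phi(p)+\hat t-\varepsilon$ for all $p\in\mathbb R$ and all $(t,\hat t)=\pm(t_r,\ y_r-y_u)$ with $r\in R$.*

**Proof.** We first show, by induction on $|m|$, that for all $i,j$ and all integers $m$,

$$x_j-x_i>m\ell+|m|\sigma+2\xi\quad\Longrightarrow\quad y_j-y_i\ge m\lambda-2(|m|+1)\xi.\tag{8}$$

The case $m=0$ is (6) with $r=s$. Since $\ell>2\xi$, it gives $\lambda+2\xi\ge0$. There are three further cases.

- If $m>0$, then $x_i+\ell+2\xi<x_j\le1$. Take a step by $\ell$ from $c_i$ and apply the case $m-1$.
- If $m<0$ and $x_i-\ell+2\xi\ge0$, take a step by $-\ell$ from $c_i$ and apply the case $m+1$.
- If $m<0$ and $x_i-\ell+2\xi<0$, then $x_j-x_i>-\ell+2\xi$. By (6), $y_j-y_i\ge-(\lambda+2\xi)\ge m(\lambda+2\xi)$.

This proves (8).

Now take $i=B$, $j=W$ and $m=-\lceil2/\ell\rceil$. The hypothesis of (8) holds because $|m|(\ell-\sigma)\ge3/2>1+2\xi$. Also $2(|m|+1)\xi\le(4/\ell)(\ell/8)=1/2$. Therefore $|m|\lambda\ge1/2$, and $\lambda>0$. It follows that $\Phi$ is finite. Its monotonicity and the identity $\Phi(p+\ell)=\Phi(p)+\lambda$ are immediate.

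(1) The upper bound follows from the definition. Let $p=x_j-4\varepsilon/\ell\in[-1,1]$, and let $(i,m)$ attain $\Phi(p)$. Then $m=\lfloor(p-x_i)/\ell\rfloor$, so $|m|+1\le2/\ell+2\le4/\ell$. Hence

$$x_j-x_i\ge m\ell+4\varepsilon/\ell>m\ell+|m|\sigma+2\xi.$$

By (8), $y_j\ge\Phi(p)-4\varepsilon/\ell$.

(2) For the minus sign, add $(\ell,\lambda)$ to $(t,\hat t)$, which does not change the assertion. In both cases we then have $0\le t\le\ell$, and both $(t,\hat t)$ and $(t-\ell,\hat t-\lambda)$ are reference differences. Let $(i,m)$ attain $\Phi(p)$, and put $z=x_i+t+2\xi\ge0$.

- If $z<1$, take a step by $t$ from $c_i$.
- If $1\le z<1+\ell$, take a step by $t-\ell$ from $c_i$.
- If $z\ge1+\ell$, then $x_i+2\xi\ge1$, so a step by $-\ell$ from $c_i$ is available. Let it reach $c_{i'}$. Then $0\le z-2\ell\le x_{i'}+(t-\ell)+2\xi\le1-\ell+\varepsilon<1$. Take a second step, by $t-\ell$, from $c_{i'}$.

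In each case we reach a criterion $c_j$ such that, for some $m'\in\{0,1,2\}$,

$$x_j+m'\ell\le x_i+t+2\sigma,\qquad y_j+m'\lambda\ge y_i+\hat t-4\xi.$$

The pair $(j,m+m')$ is admissible in the definition of $\Phi(p+t+2\varepsilon)$, which proves the claim. □

The upper bound uses Banaszczyk's transference theorem [25]: *if every nonzero vector of the dual of a full-rank lattice $\Lambda\subset\mathbb R^d$ has Euclidean length at least $Q$, then every point of $\mathbb R^d$ lies within distance $d/(2Q)$ of $\Lambda$.*

**Proposition 3.** *Every optimal solution $y$ of model (5) satisfies $\max_j|y_j-x_j|\le24k^{3/2}/Q$.*

**Proof.** If $\varepsilon>\ell/4$, then $Q\le4$ by (4), and the bound is trivial. Assume $\varepsilon\le\ell/4$, so that $k\ge2$. Put $\kappa=\lambda/\ell>0$ and $D(p)=\Phi(p)-\kappa p$. The function $D$ is bounded and $\ell$-periodic, and

$$D(p+d)\ge D(p)-\kappa d\qquad(d\ge0).\tag{9}$$

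*Step 1: one shift lowers $D$ only slightly.* Let $\gamma=(2\kappa+1)\varepsilon$. By Proposition 2(2),

$$D(p+t+2\varepsilon)\ge D(p)+(\hat t-\kappa t)-\gamma.$$

Taking suprema over $p$ gives $\hat t-\kappa t\le\gamma$. The opposite pair $(-t,-\hat t)$ gives $\hat t-\kappa t\ge-\gamma$. Hence

$$D(p\pm t_r+2\varepsilon)\ge D(p)-2\gamma\qquad(p\in\mathbb R,\ r\in R).\tag{10}$$

*Step 2: a few shifts come close to any point.* Let $r$ range over the $k-2$ references other than $u$ and $v$. Consider the lattice

$$\Lambda=\Big\{\Big((\varepsilon\nu_r)_r,\ \sum_r\nu_rt_r+m\ell\Big):\ \nu_r,m\in\mathbb Z\Big\}\subset\mathbb R^{k-1}.$$

Its dual consists of the vectors $\big(((p_r-qt_r)/\varepsilon)_r,\ q\big)$ with $p_r\in\mathbb Z$ and $q\in\ell^{-1}\mathbb Z$. A nonzero dual vector with $q=0$ has length at least $1/\varepsilon\ge Q$. If $q\ne0$, then $|q|\ge1$ and $\|qt_u\|=\|qt_v\|=0$, so the length is at least $Q$ by (3).

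Let $V=(k-1)^{3/2}/(2Q)$. Apply the transference theorem to the point $(0,\dots,0,z)$, and then the Cauchy–Schwarz inequality. For every real $z$, we obtain integers $\nu_r,m$ such that

$$N\varepsilon+|\omega|\le V,\qquad\text{where } N=\sum_r|\nu_r|,\quad\omega=\sum_r\nu_rt_r+m\ell-z.\tag{11}$$

*Step 3: $D$ is nearly constant.* Given $p$ and $p'$, use (11) with $z=p'-p-2V$. Applying (10) $N$ times, together with periodicity, gives

$$D(p'-d)\ge D(p)-2N\gamma,\qquad\text{where } d=2V-\omega-2N\varepsilon\ge0.$$

By (9),

$$D(p)-D(p')\le2N\gamma+\kappa d\le\kappa(2V+|\omega|+2N\varepsilon)+2N\varepsilon\le4(\kappa+1)V.$$

*Step 4: return to the criteria.* By Proposition 2(1),

$$\inf D-(\kappa+1)\frac{4\varepsilon}{\ell}\le y_j-\kappa x_j\le\sup D.$$

Moreover, $\varepsilon/\ell\le1/Q$ by (4). All the numbers $y_j-\kappa x_j$ therefore lie in one interval $I$ of length $(\kappa+1)\Delta$, where

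$$\Delta=4V+4/Q\le6k^{3/2}/Q.$$

Taking $j=W$ and $j=B$ shows that $0$ and $1-\kappa$ lie in $I$. So does $(1-\kappa)x_j$, and hence $|y_j-x_j|\le(\kappa+1)\Delta$. If $\Delta\le1/2$, then $\kappa-1\le(\kappa+1)/2$, so $\kappa\le3$ and $|y_j-x_j|\le4\Delta$. If $\Delta>1/2$, this last inequality is trivial. □

The next proposition shows that no estimator has a better order, even when $\xi=0$.

**Proposition 4.** *Let $n\ge k+3+12/h$, and fix any positions of the $k$ references. There are $x,y\in\mathcal X(h)$ with these reference positions that produce identical data under two reciprocal response functions and admissible errors, and that satisfy*

$$\max_j|x_j-y_j|\ge\frac{1}{144000\,k^3Q}.$$

**Proof.** Put

$$J=\lceil12/h\rceil,\qquad\tau=\frac1J\in\Big[\frac h{13},\frac h{12}\Big],\qquad\rho=\frac{\tau}{26k^3},\qquad\theta=\frac1{6000k^3}.$$

*Step 1: the vector $x$.* Choose $J$ criteria outside $R\cup\{B,W\}$ and call them *free*. The positions of $R\cup\{B,W\}$ are given, and any remaining criteria are placed at $0$. Divide $[0,1]$ into $J$ cells of length $\tau$, and write $d_{jr}=x_j-x_r$. We place one free criterion in each cell so that, for every free $c_j$ and all $r,s\in R$,

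$$|d_{jr}+d_{is}|>\rho\ \text{ for all } i,\qquad|d_{jr}-d_{is}|>\rho\ \text{ for all } i\ne j.\tag{12}$$

Place the free criteria one at a time. For fixed $r,s$ and a fixed sign, each earlier position $x_i$ excludes an interval of length $2\rho$. This interval meets the current cell only if $x_i$ lies in a certain window of length $\tau+2\rho<2\tau$. The window contains at most three free positions and at most $k+2$ distinct other positions. The condition with $i=j$ excludes a further length $\rho$ for each pair $r,s$. The total excluded length is thus at most

$$k^2\big(4(k+5)+1\big)\rho\le25k^3\rho<\tau,$$

so the placement is possible. The gaps of $x$ are at most $2\tau\le h$.

*Step 2: the vector $y$.* Let $q$ attain (3), and let

$$Z=\{0,\ 1/2,\ \pm qx_u,\ \pm q(1-x_u)\}+\mathbb Z.$$

Let $T$ be the odd, 1-periodic function equal to $\operatorname{dist}(\cdot,Z)$ on $[0,1/2]$. It is 1-Lipschitz and vanishes on $Z$. Since $Z$ divides $[0,1/2]$ into at most three intervals, $\max|T|\ge1/12$. Define

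$$\psi(t)=t+\frac\theta Q\,T(qt).$$

This function is odd, and its slopes lie in $[1/2,3/2]$ because $q\le Q$. The map $z\mapsto x_u+\psi(z-x_u)$ fixes $0$ and $1$. Put

$$y_j=x_u+\psi(x_j-x_u)\quad(j\notin R),\qquad y_r=x_r\quad(r\in R).$$

Only the free criteria move. The gaps of $y$ are at most $3\tau$, so $y\in\mathcal X(h)$.

Since $q\ge1$, some $p\in[0,1]$ has $|T(q(p-x_u))|\ge1/12$. By (4), $q\tau\le h/(24\varepsilon)\le1/24$. The free criterion in the cell containing $p$ therefore moves by at least $\theta/(24Q)$, which is the stated distance.

Write $d'_{jr}=y_j-y_r$. We claim that

$$|d'_{jr}-\psi(d_{jr})|\le2\theta\varepsilon\qquad\text{for all } j\text{ and all } r\in R.\tag{13}$$

For $j\notin R$, the left side equals $(\theta/Q)\,|T(q(x_j-x_u))-T(q(x_j-x_u)-qt_r)|$, which is at most $\theta\|qt_r\|/Q$. For $j\in R$, it equals $(\theta/Q)\,|T(qt_j-qt_r)|$, which is at most $\theta(\|qt_j\|+\|qt_r\|)/Q$. Since $\|qt_r\|\le Q\varepsilon$ for all $r\in R$, (13) follows.

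*Step 3: identical data.* Let $x$ produce the data $b_{jr}=\exp(d_{jr})$, with $F=\exp$ and no errors.

Suppose first that $4\xi\ge h$. Then $2\theta\varepsilon\le\xi$. By (13), $y$ produces the same data with the reciprocal response function $\exp\circ\,\psi^{-1}$ and the errors $\psi(d_{jr})-d'_{jr}$.

Suppose now that $4\xi<h$. Then $\varepsilon<2h$, and so $4\theta\varepsilon<h/(750k^3)<\rho/2$. Consider any two of the signed numbers $\pm d_{jr}$. If neither involves a free criterion, or if both involve the same free criterion with the same sign, their difference is unchanged when $x$ is replaced by $y$. Otherwise they differ by more than $\rho$, by (12). Their images under $\psi$ then differ by more than $\rho/2$, and by (13) the corresponding primed numbers are in the same order.

Consequently, $\pm d'_{jr}\mapsto\pm d_{jr}$ is a well-defined, odd, strictly increasing map on a finite set. Extend it piecewise linearly to an odd increasing bijection $g$ of $\mathbb R$. Then $y$ produces the same data with the reciprocal response function $\exp\circ\,g$ and no errors. □

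The last two propositions give the main result.

**Theorem 2.** *Let $\varepsilon=h+4\xi\le1/2$ and $n\ge k+3+12/h$. For every placement of $k\ge1$ references,*

$$\frac{c}{k^3\,Q}\ \le\ \mathcal E\ \le\ \frac{24\,k^{3/2}}{Q},$$

*where $Q$ is the grid index (3) and $c=1/288000$. Model (5) attains the upper bound, without any condition on $n$. The lower bound remains valid when $F$ is known to be reciprocal.*

**Proof.** The upper bound is Proposition 3. Any estimator returns the same output for the two vectors of Proposition 4, so it errs by at least half their distance on one of them. □

For fixed reference positions, compactness in (3) shows that $Q$ stays bounded as $\varepsilon\to0$ if and only if all the numbers $qt_r$ are integers for some $q\ge1$. The minimax error therefore tends to zero exactly when two of the nonzero distances $t_r$ have an irrational ratio. For example, adding the exact midpoint to the best and worst references leaves $Q\le2$.

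### 3.3. The optimal placement of the references

By Theorem 2, choosing the references amounts to maximizing $Q$.

**Theorem 3.** *Let $k\ge2$ and $\varepsilon\le1/2$.*

*(1) Two references at distance $\ell>0$ have*

$$\frac1Q=\min\Big\{1,\ \max\Big\{\ell+\varepsilon,\ \frac\varepsilon\ell\Big\}\Big\}.\tag{14}$$

*(2) Every design with $k$ references has $Q\le\varepsilon^{-(1-1/k)}$. If both $c_B$ and $c_W$ are references, then $Q\le\varepsilon^{-(1-1/(k-1))}$.*

*(3) Let $K\ge1$, and suppose that the distances from the lowest reference to the others can be labeled $s_1,\dots,s_{k-1}$ so that $\varepsilon^{i/k}/K\le s_i\le K\varepsilon^{i/k}$. Then $Q\ge\varepsilon^{-(1-1/k)}/(2K^2)$.*

*Consequently, for $n\ge k+3+12/h$ and up to factors depending only on $k$, the least minimax error over all placements is $\varepsilon^{1-1/k}$. Over placements that contain both $c_B$ and $c_W$, it is $\varepsilon^{1-1/(k-1)}$.*

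**Proof.** (1) For $P\ge1$, we have $Q\le P$ if and only if $|q\ell-m|\le P\varepsilon$ for some $q\in[1,P]$ and some integer $m\ge0$. With $m=0$, this is possible exactly when $P\ge\ell/\varepsilon$. With $m\ge1$, it requires $P(\ell+\varepsilon)\ge1$, and in that case $m=1$ and $q=\min\{P,1/\ell\}$ work. Hence $Q=\max\{1,\min\{\ell/\varepsilon,\ 1/(\ell+\varepsilon)\}\}$.

(2) Dirichlet's theorem [26] states that, for real $\alpha_1,\dots,\alpha_d$ and $P>1$, some integer $1\le q<P$ satisfies $\max_i\|q\alpha_i\|\le P^{-1/d}$. For $P=\varepsilon^{-d/(d+1)}$ we have $P^{-1/d}/\varepsilon=P$. Applying the theorem to the $d=k-1$ distances $t_r$ with $r\ne u$ gives $Q\le P$.

If both extremes are references, one distance equals $1$ and imposes no condition on an integer $q$. We may then take $d=k-2$ when $k\ge3$, and $q=1$ when $k=2$.

(3) Put $s_0=1$ and let $q\ge1$. If $qs_{k-1}>1/2$, then $q>\varepsilon^{-(1-1/k)}/(2K)$. Otherwise, let $i\ge1$ be the least index with $qs_i\le1/2$. Then $qs_{i-1}>1/2$, and

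$$\frac{\|qs_i\|}{\varepsilon}=\frac{qs_i}{\varepsilon}>\frac{s_i}{2s_{i-1}\varepsilon}\ge\frac{\varepsilon^{-(1-1/k)}}{2K^2}.$$

This proves (3).

For the final assertions, apply Theorem 2. The lower bounds follow from (2). The first upper bound follows from (3), with references at $0$ and at $\varepsilon^{i/k}$ for $1\le i<k$. The second is trivial for $k=2$. For $k\ge3$, add $c_B$ to the corresponding design with $k-1$ references, which cannot decrease $Q$. □

Formula (14) is smallest when $\ell$ is of order $\sqrt\varepsilon$. It takes its largest possible value at $\ell=1$, which is the choice made by the BWM.

Part (3) needs the reference positions only up to constant factors. Suppose, for instance, that $\xi=0$ and all gaps are of order $1/n$. The comparisons with $c_W$ then reveal the ranking, and one may use the criteria of ranks $1,\lceil n^{1/k}\rceil,\dots,\lceil n^{(k-1)/k}\rceil$ from the bottom. With two references, the worst criterion and the criterion of rank $\lceil\sqrt n\rceil$ give an error of $O(n^{-1/2})$.

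### 3.4. A closed-form estimate from follow-up questions

The BWM vectors become more useful if the reference may change from one question to the next. Relabel the criteria so that $c_1=c_W$, $c_n=c_B$, and the others are in nondecreasing order of $b_{jW}$. The following procedure assigns to each criterion a partner $\pi(i)$ and a digit $\delta_i$.

**Step 1.** Set $\pi(1)=1$, $\delta_1=0$, $\pi(n)=n$ and $\delta_n=1$.

**Step 2.** Start a pointer at $j=1$. For $i=2,\dots,n-1$ in turn, increase $j$ until $b_{ji}\ge b_{iW}$, and set $\pi(i)=j$ and $\delta_i=0$. The pointer is never reset. Stop if it exceeds $n$.

**Step 3.** Start a pointer at $j=n$. For the unassigned $i$ in decreasing order, decrease $j$ until $b_{ji}\le b_{iB}$, and set $\pi(i)=j$ and $\delta_i=1$. The pointer is never reset. Stop if it falls below $1$.

**Step 4.** For any $i$ still unassigned, set $\pi(i)=n$ and $\delta_i=0$.

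The estimate is the binary expansion

$$\hat x_i=\sum_{m=0}^{\infty}2^{-m-1}\,\delta_{\pi^m(i)},\tag{15}$$

where $\pi^m$ is the $m$-th iterate of $\pi$. The digits are eventually periodic, so $\hat x_i$ is an explicit rational number.

**Theorem 4.** *Let $x\in\mathcal X(h)$ and $\varepsilon\le1/2$, and let all judgments follow (2).*

*(1) The procedure asks fewer than $3n$ questions beyond the comparisons with $c_B$ and $c_W$, and $\max_i|\hat x_i-x_i|\le h+10\xi$.*

*(2) If $n\ge1/h+3$, the minimax error over $\mathcal X(h)$ of the complete comparison matrix is at least $(h+10\xi)/18$.*

**Proof.** (1) Each question either assigns one of $n-2$ criteria or moves a pointer. Each pointer moves at most $n$ times, which gives the count.

The labeling ensures that $x_i\le x_j+2\xi$ whenever $i\le j$. It also ensures that $x_{j+1}-x_j\le\varepsilon$. Otherwise (1) would give a position in $(x_j+2\xi,\ x_{j+1}-2\xi)$, whose label would lie strictly between $j$ and $j+1$. We claim that

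$$|2x_i-\delta_i-x_{\pi(i)}|\le\varepsilon+6\xi\qquad\text{for all } i.\tag{16}$$

This is clear for $i=1$ and $i=n$.

Suppose Step 2 sets $\pi(i)=j$. The successful test gives $x_j\ge2x_i-2\xi$. If $j=1$, then $x_j\le2x_i$. If $j>1$, the test failed at $j-1$ for some $i'\le i$. Then $x_{j-1}\le2x_{i'}+2\xi\le2x_i+6\xi$, so $x_j\le2x_i+6\xi+\varepsilon$.

Suppose Step 3 sets $\pi(i)=j$. The successful test gives $x_j\le2x_i-1+2\xi$. If $j=n$, then $x_j\ge2x_i-1$. If $j<n$, the test failed at $j+1$ for some $i'\ge i$. Then $x_{j+1}\ge2x_i-1-6\xi$, so $x_j\ge2x_i-1-6\xi-\varepsilon$.

If $i$ reaches Step 4, the first test failed at $j=n$ for some $i'\le i$, and the second failed at $j=1$ for some $i''\ge i$. The same estimates give $|2x_i-1|\le6\xi$. This proves (16).

By (15), $2\hat x_i=\delta_i+\hat x_{\pi(i)}$. Let $E=\max_i|\hat x_i-x_i|$. Then (16) gives $2E\le E+\varepsilon+6\xi$, that is, $E\le h+10\xi$.

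(2) Let $J=\lceil1/h\rceil$. Place criteria at $0,1/J,\dots,1$, one more at $p$, and any others at $0$. Every difference of positions has the form $m/J$ or $m/J\pm p$ with $m\in\mathbb Z$. The order of these differences is the same for all $p\in(0,1/(2J))$. As in Proposition 4, all these vectors produce identical data under suitable response functions. The minimax error is thus at least $1/(4J)\ge h/8$.

In addition, every $p\in[0,2\xi]$ can produce the error-free data of $p=\xi$, so the minimax error is at least $\xi$. Finally, $\max\{h/8,\xi\}\ge(h+10\xi)/18$. □

## 4. Example validation

### 4.1. Numerical examples

**Example 1.** Nine criteria have $w_B/w_W=9$ and the positions in Table 1. The DM answers without error through $F(t)=9^{\,t+0.15\sin2\pi t}$. This bias is antisymmetric, so the BWM comparisons are fully consistent by Proposition 1. The models in [3,6,7,9] all return the second row of the table. They report $w_7/w_3=1.62$, whereas the true ratio is $3.13$.

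**Table 1.** True and estimated positions.

| | $c_1$ | $c_2$ | $c_3$ | $c_4$ | $c_5$ | $c_6$ | $c_7$ | $c_8$ | $c_9$ |
|---|---|---|---|---|---|---|---|---|---|
| True | 0 | 0.110 | 0.240 | 0.360 | 0.490 | 0.630 | 0.760 | 0.890 | 1 |
| BWM | 0 | 0.206 | 0.390 | 0.476 | 0.499 | 0.521 | 0.610 | 0.794 | 1 |
| Eq. (15) | 0 | 0.125 | 0.250 | 0.375 | 0.500 | 0.625 | 0.750 | 0.875 | 1 |

**Example 2.** For the same DM, Step 2 assigns the partners $3,5,7,9$ to $i=2,3,4,5$. Step 3 assigns the partners $7,5,3$ to $i=8,7,6$. Thus $\hat x_5=1/2$, $\hat x_3=\hat x_5/2$, $\hat x_7=(1+\hat x_5)/2$, and so on, which gives the last row of Table 1. The result would be the same for every response function. Its largest error is $0.015$. This instance is favorable, since Theorem 4 guarantees only $h=0.14$.

**Example 3.** Let $\varepsilon=0.01$. References at $\{0,1\}$ have $Q=1$, and references at $\{0,1/2,1\}$ have $Q=200/101\approx1.98$. By (14), the two references $\{0,0.1\}$ have $Q=100/11\approx9.09$. By Theorem 3(2), no pair of references exceeds $10$.

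### 4.2. Comparative analysis and discussion

Table 2 collects the results, under the conditions on $n$ in Theorems 2–4.

**Table 2.** Worst-case error under an unknown response function.

| Design | Number of questions | Order of the error |
|---|---|---|
| One reference | $n-1$ | $1$ |
| Best and worst references | about $2n$ | $1$ |
| Two references at distance $\sqrt\varepsilon$ | about $2n$ | $\varepsilon^{1/2}$ |
| Optimal $k$ references including both extremes | about $kn$ | $\varepsilon^{1-1/(k-1)}$ |
| Optimal $k$ references | about $kn$ | $\varepsilon^{1-1/k}$ |
| BWM with follow-up questions | fewer than $5n$ | $\varepsilon$ |
| Complete matrix | of order $n^2$ | $\varepsilon$ |

We compare these results with earlier work on three points.

- First, the models in [3,6,7,9] differ in how they treat inconsistency. Theorem 1 applies to all of them, and to any other model that uses the same two vectors. It does not contradict the experiments in [4,5], since the symmetric part of a bias can be cancelled.
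- Second, Arias-Castro [17] obtains an error of order $h$ from all quadruple comparisons. His bound for designs with reference items is of the order of their spacing, so it does not tend to zero for fixed $k$. By also using the order of judgments across different criteria, Theorem 3 obtains a vanishing error with two references, together with the optimal exponent for each $k$.
- Third, Ellenberg and Jain [18] obtain an error of $O(h\log(1/h))$ from all triple comparisons on a line. For $\xi=0$, Theorem 4 gives the bound $h$ from a linear number of judgments.

The results also have limitations. The constants in Theorem 2 are not optimized, so its rates are relevant to large sets of criteria or alternatives with small errors. For a handful of criteria, Proposition 1 and Theorem 4(1) are more useful. Theorems 2 and 3 concern references at prescribed positions, not arbitrary adaptive questioning. Finally, a bias that raises all ratios to a common power changes only $L$, and no design can detect it without outside information.

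## 5. Conclusions and future studies

When judgments share an unknown monotone distortion, the order of the worst-case error of a reference design is governed by the grid index of its references. The best and worst criteria have the smallest possible index, the same as a single reference. Geometrically spaced references attain the optimal order $\varepsilon^{1-1/k}$, and a linear number of follow-up questions brings the BWM to the order of the complete matrix.

Three directions remain open. First, the sharp constants in Theorem 2 would show how many criteria are needed before close references outperform opposite ones. Second, independent random errors can be averaged, so they may lead to different rates from the bounded errors studied here. Third, a group of DMs who share a response function but hold different weights may be able to calibrate it from their BWM vectors alone.

## References

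[1] Saaty TL. A scaling method for priorities in hierarchical structures. J Math Psych 1977;15:234–81.

[2] Edwards W. How to use multiattribute utility measurement for social decisionmaking. IEEE Trans Syst Man Cybern 1977;7:326–40.

[3] Rezaei J. Best-worst multi-criteria decision-making method. Omega 2015;53:49–57.

[4] Rezaei J, Arab A, Mehregan M. Analyzing anchoring bias in attribute weight elicitation of SMART, Swing, and best-worst method. Int Trans Oper Res 2022. doi:10.1111/itor.13171.

[5] Rezaei J, Arab A, Mehregan M. Equalizing bias in eliciting attribute weights in multiattribute decision-making: experimental research. J Behav Decis Mak 2022;35:e2262.

[6] Rezaei J. Best-worst multi-criteria decision-making method: Some properties and a linear model. Omega 2016;64:126–30.

[7] Brunelli M, Rezaei J. A multiplicative best–worst method for multi-criteria decision making. Oper Res Lett 2019;47:12–5.

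[8] Liang F, Brunelli M, Rezaei J. Consistency issues in the best worst method: Measurements and thresholds. Omega 2020;96:102175.

[9] Wu Q, Liu X, Zhou L, Qin J, Rezaei J. An analytical framework for the best–worst method. Omega 2024;123:102974.

[10] Aguilar S, Kreinovich V. Why best-worst method works well. Technical Report UTEP-CS-22-96a, University of Texas at El Paso; 2022.

[11] Bozóki S, Szádoczki Z, Tekile HA. Filling in pattern designs for incomplete pairwise comparison matrices: (quasi-)regular graphs with minimal diameter. arXiv:2006.01127; 2020.

[12] Tsyganok V, Kadenko S, Andriichuk O. Stability of ranking-dependent pair-wise comparison patterns in the analytic hierarchy process. arXiv:2608.05958; 2026.

[13] Narens L. A theory of ratio magnitude estimation. J Math Psych 1996;40:109–29.

[14] Luce RD. A psychophysical theory of intensity proportions, joint presentations, and matches. Psychol Rev 2002;109:520–32.

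[15] Bernasconi M, Choirat C, Seri R. The analytic hierarchy process and the theory of measurement. Manage Sci 2010;56:699–711.

[16] Kleindessner M, von Luxburg U. Uniqueness of ordinal embedding. In: Proceedings of COLT; 2014, p. 40–67.

[17] Arias-Castro E. Some theory for ordinal embedding. arXiv:1501.02861; 2015.

[18] Ellenberg JS, Jain L. Convergence rates for ordinal embedding. arXiv:1904.12994; 2019.

[19] Krantz DH, Luce RD, Suppes P, Tversky A. Foundations of Measurement, Vol. I. Academic Press; 1971.

[20] Wakker P, Deneffe D. Eliciting von Neumann–Morgenstern utilities when probabilities are distorted or unknown. Manage Sci 1996;42:1131–50.

[21] Fishburn PC. Uniqueness properties in finite-continuous additive measurement. Math Soc Sci 1981;1:145–53.

[22] D'Haultfœuille X, Février P. Identification of nonseparable triangular models with discrete instruments. Econometrica 2015;83:1199–210.

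[23] Keeney RL, Raiffa H. Decisions with Multiple Objectives: Preferences and Value Tradeoffs. Wiley; 1976.

[24] Bana e Costa CA, Vansnick JC. MACBETH: An interactive path towards the construction of cardinal value functions. Int Trans Oper Res 1994;1:489–500.

[25] Banaszczyk W. New bounds in some transference theorems in the geometry of numbers. Math Ann 1993;296:625–35.

[26] Cassels JWS. An Introduction to Diophantine Approximation. Cambridge University Press; 1957.
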